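# Short Proofs of the Convergence Rate of the Generalized Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator with a root in a real Hilbert space. Corman and Yuan proved that the generalized proximal point algorithm (PPA) with relaxation factor $\gamma\in(0,2)$ has squared residual $O(1/n)$. Their result allows resolvent errors $O(n^{-p})$ with $p>1$, or, for exact resolvents and cocoercive $T$, a wider range of $\gamma$. We prove all these statements by one short argument, in which a single triangle inequality replaces the usual boundedness and summability estimates. For exact resolvents we also give a half-page proof of a stronger bound. It contains Lieder's sharp bound for $\gamma\ge1$, whose original proof takes seven pages, and it has the optimal limiting constant for each fixed $\gamma\in(0,2)$. For the error-free case with the original constant, our argument is the classical one, and we claim no substantial simplification there.

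**Key words:** Proximal Point Algorithm, Maximal Monotone Operator, Yosida Approximation, Convergence Rate

## 1 Introduction

Let $\mathcal H\ne\{0\}$ be a real Hilbert space and $T:\mathcal H\to2^{\mathcal H}$ a maximal monotone operator. We assume throughout that the problem
$$0\in T(v)\tag{1}$$
has a solution $v$. Fix $\lambda,\gamma>0$ and write $J=(I+\lambda T)^{-1}$. The generalized PPA [5, 3] is the iteration
$$v_{n+1}=\gamma J(v_n)+(1-\gamma)v_n.\tag{2}$$
The choice $\gamma=1$ gives the classical PPA [12]. The inexact version of (2) is
$$v_{n+1}=\gamma w_n+(1-\gamma)v_n,\qquad\|w_n-J(v_n)\|\le\epsilon_n.\tag{3}$$
Progress is measured by the Yosida approximation $T_\lambda=(I-J)/\lambda$, which vanishes exactly at the roots of $T$.

By the main theorem of Corman and Yuan [3] we mean their estimate $\|T_\lambda(v_n)\|^2=O(1/n)$. It has three parts:

- Theorem 3.1 of [3] treats (2) with $\gamma\in(0,2)$.
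- Theorem 3.2 of [3] treats (3) with $\gamma\in(0,2)$ and $\epsilon_n=O((n+1)^{-p})$, $p>1$.
- Theorem 5.1 of [3] treats (2) with $L$-cocoercive $T$ and $\gamma\in(0,2+2L/\lambda)$.

Our Theorem 3.2 contains all three, including the explicit constants of the first and third. Its proof uses only Lemma 2.1, and the only external result we need is Minty's theorem.

We now review the earlier proofs and say what is simplified.

*The theorem with errors.* The simplest earlier proof we know is that of Davis and Yin [4, Theorem 1]; see [8] for a result under a stronger error condition. They first bound the iterates and residuals, then expand a perturbed square, and then show that the resulting error terms are summable. We replace these three steps by one triangle inequality, and obtain an explicit bound. We keep their other ingredient, which also appears in [3]: the squared residual is nonincreasing up to a squared error. Davis and Yin allow $\gamma$ to vary with $n$, which neither [3] nor this paper does.

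*The sharp constant.* For (2) with $1\le\gamma<1+\sqrt{n/(n+1)}$, the optimal bound is due to Lieder [9, Theorem 4.9]. Abbaszadehpeivasti and Zamani [1] report that his proof spans seven pages, and give a short proof for $\gamma=1$. That case is also treated by Gu and Yang [7] and, with a Lyapunov function, by Yoon et al. [15, Section 5.3]. Theorem 3.3 covers Lieder's range by a short induction that extends the square used in [1, 15]. It also covers $\gamma<1$, where we have not found the bound in the literature.

*What is not simplified.* Without errors and with the original constant, the theorem already has a proof of a few lines: the squared residuals are summable and nonincreasing. This goes back to Brézis and Lions [2] for $\gamma=1$ and is textbook material for averaged operators [14]. Our proof of Theorem 3.1 is that argument, run directly from monotonicity. We did not find an essentially simpler one for this special case.

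Section 2 proves the one lemma we need, and Section 3 proves the main theorem. For completeness, Sections 4 and 5 recover the other rate estimates of [3]. Section 6 concludes.

## 2 Preliminaries

Minty's theorem [10] states that the resolvent $J$ of a maximal monotone operator is single-valued and defined on all of $\mathcal H$. Let $F=\gamma J+(1-\gamma)I$ be the map iterated in (2). The definitions give
$$T_\lambda(x)\in T(J(x)),\qquad F(x)=x-\gamma\lambda T_\lambda(x),\qquad T_\lambda(v)=0,\qquad F(v)=v.$$

Fix $L\ge0$ such that
$$\langle u-u',t-t'\rangle\ge L\|t-t'\|^2\qquad\text{whenever }t\in T(u),\ t'\in T(u').\tag{4}$$
The value $L=0$ is always allowed. For $L>0$ this is cocoercivity, called $L$-firm non-expansiveness in [3]. Put
$$c=\gamma\lambda\big(2L+(2-\gamma)\lambda\big).$$
Then $c>0$ exactly when $\gamma<2+2L/\lambda$, and $c=\gamma(2-\gamma)\lambda^2$ when $L=0$.

The next lemma is the standard inequality for averaged operators.

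**Lemma 2.1** *For all $x,y\in\mathcal H$,*
$$\|F(x)-F(y)\|^2+c\|T_\lambda(x)-T_\lambda(y)\|^2\le\|x-y\|^2.$$

**Proof** Let $a=J(x)-J(y)$ and $b=T_\lambda(x)-T_\lambda(y)$. Then $x-y=a+\lambda b$ and $F(x)-F(y)=a+(1-\gamma)\lambda b$. Factoring the difference of squares gives
$$\|x-y\|^2-\|F(x)-F(y)\|^2=\langle\gamma\lambda b,\ 2a+(2-\gamma)\lambda b\rangle.\tag{5}$$
By (4), $\langle a,b\rangle\ge L\|b\|^2$, so the right side is at least $c\|b\|^2$. □

## 3 Case 1: $0<\gamma<2+2L/\lambda$

In this section $c>0$. In the proofs we translate the space so that $v=0$, and we write
$$t_k=T_\lambda(v_k),\qquad r_k=c\|t_k\|^2.$$
Lemma 2.1 with $(x,y)=(v_k,0)$ reads
$$\|F(v_k)\|^2+r_k\le\|v_k\|^2.\tag{6}$$

### 3.1 Convergence rate with exact resolvents

**Theorem 3.1** *Assume (4) and $0<\gamma<2+2L/\lambda$. The sequence generated by (2) satisfies, for all $n\ge0$,*
$$\|T_\lambda(v_n)\|^2\le\frac{\|v_0-v\|^2}{c\,(n+1)}.$$

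**Proof** By Lemma 2.1, $F$ is nonexpansive. So the step lengths $\|v_k-v_{k+1}\|=\gamma\lambda\|t_k\|$ do not increase. Summing (6) gives $(n+1)r_n\le r_0+\dots+r_n\le\|v_0\|^2$. □

### 3.2 Convergence rate with inexact resolvents

The following theorem is the full main theorem. Its proof does not use Theorem 3.1, which is the case $\epsilon_k\equiv0$.

**Theorem 3.2** *Assume (4) and $0<\gamma<2+2L/\lambda$. Every sequence generated by (3) satisfies, for all $n\ge0$,*
$$c\,(n+1)\|T_\lambda(v_n)\|^2\le\Big(\|v_0-v\|+\gamma\sum_{k<n}\epsilon_k\Big)^2+\gamma^2\sum_{k<n}(k+1)\epsilon_k^2.\tag{7}$$
*In particular, if $\epsilon_k=O((k+1)^{-p})$ with $p>1$, then $\|T_\lambda(v_n)\|^2=O(1/(n+1))$.*

**Proof** Write $v_{k+1}=F(v_k)+\xi_k$, where $\|\xi_k\|\le\gamma\epsilon_k$, and set
$$s_k=\big(\|F(v_k)\|^2+r_0+\dots+r_k\big)^{1/2}.$$
By (6), $s_0\le\|v_0\|$. By (6) and the triangle inequality in $\mathcal H\times\mathbb R$,
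$$s_{k+1}\le\big(\|F(v_k)+\xi_k\|^2+r_0+\dots+r_k\big)^{1/2}\le s_k+\|\xi_k\|.\tag{8}$$

Next apply Lemma 2.1 to $(v_k,v_{k+1})$. With $h=\gamma\lambda$ and $b=t_{k+1}-t_k$, it reads
$$\|ht_{k+1}-\xi_k\|^2+c\|b\|^2\le\|ht_k-\xi_k\|^2.$$
Hence
$$h^2\big(\|t_{k+1}\|^2-\|t_k\|^2\big)\le2h\langle\xi_k,b\rangle-c\|b\|^2\le h^2\|\xi_k\|^2/c,$$
that is, $r_{k+1}\le r_k+\|\xi_k\|^2$. Therefore
$$(n+1)r_n\le\sum_{k=0}^n\Big(r_k+\sum_{j=k}^{n-1}\|\xi_j\|^2\Big)\le s_n^2+\sum_{j<n}(j+1)\|\xi_j\|^2.\tag{9}$$
By (8), $s_n\le\|v_0\|+\sum_{k<n}\|\xi_k\|$, which gives (7). For $p>1$, both sums in (7) stay bounded. □

**Remark** The $o(1/n)$ rate of [4] also follows whenever both sums in (7) stay bounded. Start the outer sum in (9) at $m=\lfloor n/2\rfloor$. This bounds $(n-m+1)r_n$ by the tails of the convergent series $\sum r_k$ and $\sum(j+1)\|\xi_j\|^2$.

**Remark** Equality in (7) can occur for every $n\ge1$. Take $\gamma=1$, $L=0$, $v_0=0$, and let $T$ be the normal cone operator of $\{0\}$, so that $J=0$. Let the only error be $\|w_{n-1}\|=\epsilon_{n-1}$, with all other $\epsilon_k=0$. Both sides equal $(n+1)\epsilon_{n-1}^2$.

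### 3.3 The sharp constant

This subsection strengthens Theorem 3.1 and is not needed for the main theorem. Put $\kappa=c/(\gamma\lambda)^2$. When $L=0$ we have $\kappa=(2-\gamma)/\gamma$, so $\kappa\le1$ means $\gamma\ge1$.

**Theorem 3.3** *Assume (4) and $0<\gamma<2+2L/\lambda$. The sequence generated by (2) satisfies, for all $n\ge1$,*
$$\|T_\lambda(v_n)\|^2\le\Big(1-\frac1{n+\max\{1,\kappa\}}\Big)^n\,\frac{\|v_0-v\|^2}{c\,(n+1)}.\tag{10}$$

**Proof** Let $N=n-1+\max\{1,\kappa\}$, $\theta=1/(N+1)$ and $\rho=1-\theta$. Set
$$g_k=v_k-v_{k+1},\qquad d_k=\|v_k\|^2,\qquad A_k=d_k-d_{k+1}-r_k.$$
Then $r_k=\kappa\|g_k\|^2$, and $A_k\ge0$ by (6). Lemma 2.1 at $(v_k,v_{k+1})$ gives $\kappa^2\|g_k-g_{k+1}\|^2\le r_k-r_{k+1}$. Expanding squares, we find
$$\begin{aligned}
\kappa^2\|\rho g_k-g_{k+1}\|^2&=\rho\kappa^2\|g_k-g_{k+1}\|^2+\theta\kappa(r_{k+1}-\rho r_k),\\
2\kappa\langle v_{k+1},g_k\rangle&=\kappa A_k+(\kappa-1)r_k,\\
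2\kappa\langle v_{k+1},g_{k+1}\rangle&=\kappa A_{k+1}+(\kappa+1)r_{k+1}.
\end{aligned}$$
Consequently
$$0\le\|\kappa(\rho g_k-g_{k+1})+\theta v_{k+1}\|^2\le\rho^2r_k-r_{k+1}+\theta\kappa(\rho A_k-A_{k+1})+\theta^2d_{k+1}.$$
Dividing by $\theta$ and writing $q_k=(N+1)r_k+\kappa A_k$, we obtain
$$q_{k+1}\le\rho(q_k-r_k)+\theta d_{k+1}.$$

Now let $W_k=(N-k)d_k+kq_k$. Since $N-k-1+(k+1)\theta=\rho(N-k)$, we have
$$W_{k+1}\le\rho\big[(N-k)d_{k+1}+(k+1)(q_k-r_k)\big]=\rho\big[W_k-(N-k-\kappa)A_k\big].$$
For $k<n$ we have $N-k\ge\kappa$, so $W_n\le\rho^nW_0=\rho^nNd_0$. On the other hand, $N\ge n$ and $d_n\ge r_n$ give
$$W_n\ge(N-n)r_n+n(N+1)r_n=N(n+1)r_n.$$
Thus $(n+1)r_n\le\rho^nd_0$, which is (10). □

**Remark** Sharpness is shown by a planar rotation, as in [7]. Let $L=0$ and $T(z)=i\tau z$ on $\mathbb C=\mathbb R^2$, with $\tau>0$. Then $\langle a,b\rangle=0$ in (5), so
$$r_k=\omega d_k,\qquad d_{k+1}=(1-\omega)d_k,\qquad\omega=\gamma(2-\gamma)\frac{\lambda^2\tau^2}{1+\lambda^2\tau^2}.$$
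If $\gamma(2-\gamma)(n+1)>1$, we can choose $\tau$ so that $\omega=1/(n+1)$. Then $(n+1)r_n=(n/(n+1))^nd_0$. So (10) is attained for $1\le\gamma<1+\sqrt{n/(n+1)}$, where it is Lieder's bound. For each fixed $\gamma\in(0,2)$, the first factor in (10) tends to $\exp(-1)$, and the example shows that this limit is optimal. We do not claim sharpness at finite $n$ for $\gamma<1$.

## 4 Case 2: $\gamma=2$

The following is Theorem 4.2 of [3], with the same proof. The preprint omits the square on the right side; the example $T=I$ shows that it is needed.

**Theorem 4.1** *The sequence generated by (2) with $\gamma=2$ satisfies, for all $n\ge1$,*
$$\frac1n\sum_{k<n}\langle T_\lambda(v_k),J(v_k)-v\rangle\le\frac{\|v_0-v\|^2}{4\lambda n}.$$

**Proof** At $(x,y)=(v_k,v)$, identity (5) becomes
$$\|v_k-v\|^2-\|v_{k+1}-v\|^2=4\lambda\langle T_\lambda(v_k),J(v_k)-v\rangle.$$
Sum over $k<n$. □

## 5 Linear convergence

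The next theorem contains Theorems 6.2 and 6.4 of [3]. Part (i) uses the familiar description of a resolvent by a ball (compare [6, 11]), which removes the case analysis of [3]. Part (ii) follows [3].

**Theorem 5.1** *Let $T$ be $\alpha$-strongly monotone with $\alpha>0$, and put $\bar\gamma=1+1/(1+2\alpha\lambda)$. The sequence generated by (2) satisfies $\|v_n-v\|\le K^n\|v_0-v\|$, with $0\le K<1$, in each of the following cases.*

*(i) $0<\gamma<2$, with*
$$K=\max\Big\{\gamma-1,\ 1-\frac{\gamma\alpha\lambda}{1+\alpha\lambda}\Big\}.$$
*The second entry is the maximum exactly when $\gamma\le\bar\gamma$.*

*(ii) $T$ is also $M$-Lipschitz and $\bar\gamma\le\gamma<2+\frac{2\alpha}{M(2+\lambda M)-2\alpha}$, with*
$$K^2=(1-\gamma)^2+\frac{\sigma}{(1+\lambda M)^2},\qquad\sigma=\gamma^2+2\gamma(1-\gamma)(1+\alpha\lambda).$$

**Proof** We show that $F$ is $K$-Lipschitz. Let $z=x-y$ and $a=J(x)-J(y)$, so that $F(x)-F(y)=(1-\gamma)z+\gamma a$. Strong monotonicity gives
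$$\langle a,z\rangle\ge(1+\alpha\lambda)\|a\|^2.\tag{11}$$

(i) With $\delta=\gamma/(2+2\alpha\lambda)$, inequality (11) says that $\|\gamma a-\delta z\|\le\delta\|z\|$. Hence
$$\|F(x)-F(y)\|\le(|1-\gamma+\delta|+\delta)\|z\|=K\|z\|.$$

(ii) Here $\gamma>1$, $\sigma\le0$ and $\|z\|\le(1+\lambda M)\|a\|$. Expanding and using (11),
$$\|F(x)-F(y)\|^2\le(1-\gamma)^2\|z\|^2+\sigma\|a\|^2\le K^2\|z\|^2.$$
In particular, the expression for $K^2$ is nonnegative. Since $M\ge\alpha$, the number $D=M(2+\lambda M)-2\alpha$ is positive, and
$$(K^2-1)(1+\lambda M)^2=\gamma\lambda\big((\gamma-2)D-2\alpha\big)<0.\qquad\square$$

## 6 Conclusions

All three forms of the $O(1/n)$ theorem of [3] follow from Lemma 2.1, applied once to an iterate and a root and once to consecutive iterates. Resolvent errors add only a triangle inequality and a completed square. For exact resolvents, the same two inequalities and one further square give Lieder's sharp bound, and the optimal limiting constant for every fixed $\gamma\in(0,2)$. We have not determined the exact worst case at finite $n$ for $\gamma<1$.
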